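\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\numberwithin{equation}{section}

\begin{document}
\title{A note on the monotonicity of the bias of principal component regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the bias of principal component regression (PCR), measured in the prediction norm, decreases when components are added. It need not: for a sub-Gaussian design with $n$ observations, one more component can multiply the squared bias by a factor of order $n$. If the Karhunen-Lo\`eve coefficients are independent, however, the bias is monotone up to a constant factor, for every covariance operator and every regression function. This follows from a two-sided formula. With probability at least $1-Ce^{-cn}$, and simultaneously for all dimensions $d\le\gamma n$, where $\gamma<1$, the squared bias has the same order as the in-sample squared bias plus the squared bias of population ridge regression with penalty $n^{-1}\sum_{k>n}\lambda_k$. No eigenvalue gap, effective rank condition or source condition is needed. As an application, we extend the recent theorem that PCR dominates all monotone spectral filters to non-Gaussian designs.
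\end{abstract}

\section{Introduction}

Consider the linear model
\begin{equation*}
Y=\langle f,X\rangle+\epsilon,
\end{equation*}
in which $f$ is an unknown element of a separable Hilbert space $\HH$, the covariate $X$ is centered with $\E\|X\|^2<\infty$, and the noise has mean zero and variance $\sigma^2>0$ given $X$. From $n$ independent observations $(Y_i,X_i)$, principal component regression (PCR) estimates $f$ by least squares over the span of the first $d$ empirical eigenvectors. Given the design, its mean squared prediction error is the sum of a variance term and the squared bias
\[
B_d^2(f)=\|\hat P_{>d}f\|_{L^2(\mathbb P^X)}^2,
\]
where $\hat P_{>d}$ projects onto the orthogonal complement of this span.

Hucker and Wahl \cite{HW} bound both terms and show that, beyond a critical index $j^*$, inflated empirical eigenvalues regularize the estimator. In the proof of their Theorem~2 they use the inequality $B_d^2(f)\le B_{j^*}^2(f)$ for $d\ge j^*$. Their theorem does not depend on this step, since their change of norm argument applies directly to $\hat P_{>d}f$. But the step raises a question that does not seem to have been addressed:
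\begin{quote}
\emph{Does the bias of PCR decrease when components are added, at least up to a constant factor?}
\end{quote}
In the empirical norm it does, by orthogonality. In $L^2(\mathbb P^X)$ the empirical eigenvectors are not orthogonal, and in high dimensions the two norms are not comparable.

We show that exact monotonicity fails already for Gaussian designs, and that under sub-Gaussianity alone no constant factor repairs it. With independent Karhunen-Lo\`eve coefficients, as in \cite[Theorem 2]{HW}, the answer is yes. More precisely, writing $(\lambda_k,u_k)$ for the population eigenpairs, we prove that
\begin{equation}\label{EqIntro}
B_d^2(f)\asymp\frac1n\sum_{i=1}^n\langle \hat P_{>d}f,X_i\rangle^2+\sum_{k\ge1}\Big(\frac{\tau}{\lambda_k+\tau}\Big)^2\lambda_k\langle f,u_k\rangle^2,\qquad \tau=\frac1n\sum_{k>n}\lambda_k,
\end{equation}
for all $d\le\gamma n$, where $\gamma<1$ is arbitrary. The first term decreases in $d$ and the second does not depend on $d$. Up to constants, the self-induced regularization is thus the only difference between the fixed design bias and the random design bias.

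The closest results are due to Kim et al.\ \cite{KFBLW}. They prove an upper bound for the risk of PCR at a given $f$ and, for Gaussian designs, a lower bound in expectation. The two bounds cut the spectrum at different indices and, as the authors show, need not match when eigenvalues lie near the threshold. They also prove that PCR dominates all monotone spectral filters for Gaussian designs with bounded signal-to-noise ratio. Formula \eqref{EqIntro} avoids the mismatch by retaining the in-sample bias, and Corollary~\ref{CorDom} removes Gaussianity from the dominance theorem. Green and Romanov \cite{GR} compute the limiting in-sample and out-of-sample risks of PCR when the dimension is proportional to $n$. Lecu\'e, Li, and Shang \cite{LLS} obtain matching bounds for ridge-like analytic filters, and an upper bound for PCR under an eigenvalue gap. Cheng \cite{C} gives deterministic equivalents for analytic filters. Zhao \cite{Z} exhibits a Gaussian regime in which no choice of $d$ removes the bias caused by eigenvalue inflation, while a corrected estimator does.

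The second term in \eqref{EqIntro} is familiar from ridge regression, see Tsigler and Bartlett \cite{TB} and Cheng and Montanari \cite{CM}. Rosset and Tibshirani \cite{RT} compare the expected in-sample and out-of-sample bias for least squares and ridge regression. Our upper bounds use the splitting of the spectrum into a head and a tail from \cite{BLLT,TB}. The main new step is a reverse change of norm inequality (Lemma~\ref{LemReverse}), which uses only a sign condition on the estimator and therefore requires no smoothness of the filter.

\subsection{Basic notation}

Let $\Sigma=\sum_k\lambda_k\,u_k\otimes u_k$ be the covariance operator of $X$, with $\lambda_1\ge\lambda_2\ge\dots>0$ and an orthonormal basis $(u_k)$ of $\HH$. We put $\lambda_k=0$ for $k>\dim\HH$, $f_k=\langle f,u_k\rangle$ and $\tr_{>q}(\Sigma)=\sum_{k>q}\lambda_k$. The orthogonal projection onto $U_q=\operatorname{span}(u_k:k\le q)$ is $P_{\le q}$, and $P_{>q}$ is the complementary projection. We write $\langle g,h\rangle_\Sigma=\langle g,\Sigma h\rangle$, so that $\|\cdot\|_\Sigma$ is the $L^2(\mathbb P^X)$ norm, and $\|g\|_n^2=n^{-1}\sum_i\langle g,X_i\rangle^2$. Euclidean norms are denoted by $|\cdot|$ and operator norms by $\|\cdot\|_\infty$. Scalars are identified with multiples of the identity.

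The constants $c,C>0$ may change between occurrences. They depend only on the parameters named in each statement, and never on $n$, $\Sigma$, $f$ or $\sigma$. We write $a\asymp b$ for $cb\le a\le Cb$. An event holds \emph{with overwhelming probability} if its probability is at least $1-Ce^{-cn}$. In proving such a claim we may assume that $n$ exceeds a constant.

\section{Main results}

The proofs of the results in this section are collected in Section~\ref{SecProofs}.

\subsection{PCR and other shrinkage estimators}

Let $S:\HH\to\R^n$ be given by $Sg=n^{-1/2}(\langle g,X_i\rangle)_{i\le n}$. Then $\|g\|_n=|Sg|$, the empirical covariance operator is $\hat\Sigma=S^*S$, and the normalized Gram matrix is $K=SS^*$. Let
\[
S=\sum_{j\le r}\hat\lambda_j^{1/2}\,\hat v_j\otimes\hat u_j,\qquad\hat\lambda_1\ge\dots\ge\hat\lambda_r>0,
\]
be a singular value decomposition. We set $\hat\lambda_j=0$ for $j>r$, and sums over $j$ are restricted to $j\le r$. For weights $w\in[0,1]^n$, which may depend on the design, define
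\[
\hat f_w=n^{-1/2}\sum_jw_j\hat\lambda_j^{-1/2}\langle\mathbf Y,\hat v_j\rangle\hat u_j,\qquad g_w=f-\sum_jw_j\langle f,\hat u_j\rangle\hat u_j,
\]
where $\mathbf Y=(Y_1,\dots,Y_n)^T$. As in \cite[Lemma 1]{HW},
\[
R_w:=\E\big(\|\hat f_w-f\|_\Sigma^2\,\big|\,X_1,\dots,X_n\big)=B_w^2+V_w,
\]
where
\[
B_w^2=\|g_w\|_\Sigma^2,\qquad V_w=\frac{\sigma^2}{n}\sum_jw_j^2\,\frac{\|\hat u_j\|_\Sigma^2}{\hat\lambda_j}.
\]
The in-sample squared bias is
\[
\hat B_w^2=\|g_w\|_n^2=\sum_j(1-w_j)^2\theta_j^2,\qquad\theta_j=\langle Sf,\hat v_j\rangle=\hat\lambda_j^{1/2}\langle f,\hat u_j\rangle.
\]
PCR in dimension $d\ge0$ corresponds to $w_j=\mathbf 1(j\le d)$, and in this case we use the subscript $d$. Our assumptions are those of \cite[Theorem 2]{HW}.

\begin{assumption}\label{AssSG}
There is $L\ge1$ such that $\|\langle g,X\rangle\|_{\psi_2}\le L\|g\|_\Sigma$ for all $g\in\HH$.
\end{assumption}

\begin{assumption}\label{AssInd}
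The coefficients $\eta_k=\lambda_k^{-1/2}\langle X,u_k\rangle$ are independent.
\end{assumption}

We write $\eta_{ki}$ for the coefficients of $X_i$.

\subsection{Failure of monotonicity}

The first obstruction is known from misspecified least squares (see, e.g., \cite{HMRT}): a signal that cannot be learned acts as noise.

\begin{example}\label{ExNoise}
Let $X$ be Gaussian in $\R^{p+1}$ with $\Sigma=\operatorname{diag}(1,\dots,1,\varepsilon)$, and let $f=\varepsilon^{-1/2}u_{p+1}$, so that $B_0^2=1$. The vector $Sf$ does not depend on $\varepsilon$. As $\varepsilon\to0$, $K$ tends to the Gram matrix $K_0$ of the first $p$ coordinates, whose positive eigenvalues $l_j$, with eigenvectors $v_j$, are almost surely simple. With $\alpha=\sum_{j\le d}\hat\lambda_j^{-1}\theta_j\hat v_j$, we obtain for $d\le n\wedge p$
\[
B_d^2=(1-\varepsilon\langle Sf,\alpha\rangle)^2+\langle\alpha,K_0\alpha\rangle\longrightarrow1+\sum_{j\le d}\frac{\langle Sf,v_j\rangle^2}{l_j}.
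\]
The limit is almost surely strictly increasing in $d$. This includes the case $p\gg n$, in which $j^*=0$. For $d=p=\lfloor\gamma n\rfloor$, the limit is distributed as $1+\chi^2_d/\chi^2_{n-d+1}$ with independent chi-squared variables, and concentrates at $1/(1-\gamma)$.
\end{example}

Without Assumption~\ref{AssInd} the failure is much more severe.

\begin{proposition}\label{PropCounter}
For each $n\ge100$ there are a design satisfying Assumption~\ref{AssSG} with an absolute constant $L$, and an $f$, such that
\[
\mathbb P\Big(B_2^2>\frac{n}{400}\,B_1^2\Big)\ge\frac12.
\]
\end{proposition}

\subsection{Main result for arbitrary eigenvalues}

For $\mu\ge0$, put
\[
F(\mu)=\sum_k\min\Big(\lambda_k,\frac{\mu^2}{\lambda_k}\Big)f_k^2,\qquad\tau=\frac{\tr_{>n}(\Sigma)}{n}.
\]
Up to a factor $4$, $F(\tau)$ is the second term in \eqref{EqIntro}.

\begin{thm}\label{ThmMain}
Let Assumptions~\ref{AssSG} and \ref{AssInd} hold, and let $\gamma\in(0,1)$, $D\ge1$ and $m=\lfloor\gamma n\rfloor$. For each $f\in\HH$, with overwhelming probability,
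\begin{equation}\label{EqMain}
B_w^2\asymp\hat B_w^2+F(\tau)
\end{equation}
simultaneously for all $w\in[0,1]^n$ such that
\begin{equation}\label{EqClass}
\hat\lambda_mw_j\le D\hat\lambda_j\qquad\text{for all }j\le r.
\end{equation}
The constants depend only on $L$, $\gamma$ and $D$.
\end{thm}

Condition \eqref{EqClass} holds with $D=1$ for PCR in any dimension $d\le\gamma n$, and for regression on any subset of the first $m$ components. It also holds for ridge regression with penalty at least $\hat\lambda_m/D$, and for gradient flow up to time $D/\hat\lambda_m$.

\begin{remark}
The event must depend on $f$: for $f=\hat u_1$ we have $B_1=0$, while $F(\tau)>0$ if $\dim\HH>n$. By Example~\ref{ExNoise}, the constants cannot be chosen uniformly as $\gamma\to1$.
\end{remark}

\subsection{Main result up to interpolation}

If the eigenvalues decay slowly, no restriction on the weights is needed.

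\begin{thm}\label{ThmHeavy}
In the setting of Theorem~\ref{ThmMain}, suppose that
\begin{equation}\label{EqHeavy}
\lambda_m\le D\tau.
\end{equation}
Then, with overwhelming probability, \eqref{EqMain} holds for all $w\in[0,1]^n$.
\end{thm}

Since $\hat B_d$ is nonincreasing in $d$, the two theorems answer our question.

\begin{corollary}\label{CorMono}
Let Assumptions~\ref{AssSG} and \ref{AssInd} hold and let $\gamma\in(0,1)$. For each $f\in\HH$, with overwhelming probability,
\[
B_{d'}^2\le CB_d^2\qquad\text{for all }0\le d\le d'\le\gamma n,
\]
with constants depending only on $L$ and $\gamma$. Under \eqref{EqHeavy} the range extends to $d'\le n$, with constants depending also on $D$.
\end{corollary}

\begin{example}[The high-dimensional regime]
In \cite{HW}, $j^*$ is the least $j$ with $\tr_{>j}(\Sigma)\ge Bn\lambda_{j+1}$, where $B>1$ is a constant. If $j^*<m$, then
\[
\tr_{>n}(\Sigma)\ge\tr_{>j^*}(\Sigma)-n\lambda_{j^*+1}\ge(B-1)n\lambda_m,
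\]
so \eqref{EqHeavy} holds. Hence $B_d^2\le CB_{j^*}^2$ for all $j^*\le d\le n$, with overwhelming probability. The inequality used in \cite{HW} is thus correct up to a constant.
\end{example}

\begin{example}[Polynomial and exponential decay]
If $\lambda_k\asymp k^{-a}$ with $a>1$, then \eqref{EqHeavy} holds with $\gamma=1/2$, and $B_d^2\asymp\hat B_d^2+F(n^{-a})$ for all $d\le n$. If $\lambda_k\asymp e^{-ak}$ with $a>0$, then $\tau/\lambda_n\to0$. The first case in the proof of Theorem~\ref{ThmMain} applies, and gives $B_d^2\asymp\hat B_d^2$ for all $d\le\gamma n$.
\end{example}

\subsection{From fixed to random design}

Formula \eqref{EqMain} carries fixed design arguments over to the prediction error. The first such argument is the rounding of weights, due to Dhillon et al.\ \cite{DFKU}. For $w\in[0,1]^n$, let $w_j'=\mathbf 1(w_j>1/2)$. Then $\hat f_{w'}$ is the regression on a subset of the principal components, and it is a PCR estimator if $w$ is nonincreasing.

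\begin{corollary}\label{CorDom}
Let Assumptions~\ref{AssSG} and \ref{AssInd} hold. For each $f\in\HH$, the following claims hold with overwhelming probability.
\begin{itemize}
\item[(i)] In the setting of Theorem~\ref{ThmMain} or \ref{ThmHeavy}, we have $R_{w'}\le CR_w$ for all weights considered there, monotone or not.
\item[(ii)] For all nonincreasing $w\in[0,1]^n$,
\[
\min_{0\le d\le n}R_d\le C\Big(1+\frac{\|f\|_\Sigma^2}{\sigma^2}\Big)R_w.
\]
If moreover at most $n/2$ weights exceed $1/2$, then $R_{w'}\le CR_w$. Here the constants depend only on $L$.
\end{itemize}
\end{corollary}

The dominance theorem of \cite{KFBLW} concerns Gaussian designs with bounded $\|f\|_\Sigma^2/\sigma^2$. It states that, with probability $0.99$, the best PCR risk is at most a constant times the \emph{expected} risk of a given monotone filter. For non-Gaussian designs, this is shown there for gradient descent, assuming independent and symmetric coefficients. Both statements follow from (ii) and Markov's inequality. (In \cite{KFBLW} the noise variance may vary between constant multiples of $\sigma^2$, which changes $V_w$ only by constant factors.) Part (ii) covers all monotone filters at once, on the realized design, and needs neither Gaussianity nor symmetry.

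The second application concerns the choice of $d$. Let $\hat R_d=\hat B_d^2+\sigma^2(d\wedge r)/n$ be the fixed design risk, and let $\hat U_m=\operatorname{span}(\hat u_j:j\le m\wedge r)$.

\begin{corollary}\label{CorSelect}
Let Assumptions~\ref{AssSG} and \ref{AssInd} hold, and let $m=\lfloor\gamma n\rfloor$ with $\gamma\in(0,1)$. For each $f\in\HH$, with overwhelming probability,
\[
\min_{d\le m}R_d\asymp\min_{d\le m}\hat R_d+F(\tau),
\]
and $\|h-f\|_\Sigma^2\le C(\|h-f\|_n^2+F(\tau))$ for all $h\in\hat U_m$. The constants depend only on $L$ and $\gamma$.
\end{corollary}

For instance, suppose that the noise is Gaussian and independent of $X$, with known variance. If $\hat d\le m\wedge r$ minimizes Mallows' $C_p$, then the fixed design risk of $\hat f_{\hat d}$ is at most $C(\min_{d\le m}\hat R_d+\sigma^2/n)$, see \cite{BM}. Hence, with overwhelming probability,
\[
\E\big(\|\hat f_{\hat d}-f\|_\Sigma^2\,\big|\,X_1,\dots,X_n\big)\le C\Big(\min_{d\le m}R_d+\frac{\sigma^2}{n}\Big),
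\]
whatever $\Sigma$ and $f$ may be.

\section{Main tools}\label{SecTools}

Assumptions~\ref{AssSG} and \ref{AssInd} are in force throughout this section, and $f$ is fixed. Put
\[
\mu_q=\lambda_{q+1}+\frac{\tr_{>q}(\Sigma)}{n},\qquad\Lambda_\mu=\sum_k\lambda_k^{-1/2}(\lambda_k\wedge\mu)\,u_k\otimes u_k.
\]
The sequence $(\mu_q)$ is nonincreasing, $\mu_{4n}\le2\tau$, and
\begin{equation}\label{EqLevels}
\tau\le\mu_q\le2\lambda_q+\tau\quad(1\le q\le n),\qquad\mu_q\le5\lambda_q+\mu_{4n}\quad(q\ge1).
\end{equation}
We have $F(\mu)=\|\Lambda_\mu f\|^2$. The function $F(\mu)$ is nondecreasing and $F(\mu)/\mu^2$ is nonincreasing. The estimators enter through the vectors
\begin{equation}\label{EqDual}
\alpha_w=\sum_j\frac{w_j\theta_j}{\hat\lambda_j}\hat v_j,\qquad\text{for which}\quad g_w=f-S^*\alpha_w.
\end{equation}
Since $Sg_w=\sum_j(1-w_j)\theta_j\hat v_j$, they satisfy the sign condition
\begin{equation}\label{EqSign}
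\langle\alpha_w,Sg_w\rangle=\sum_jw_j(1-w_j)\theta_j^2/\hat\lambda_j\ge0.
\end{equation}

\subsection{Bounds for Gram matrices}

\begin{lemma}\label{LemGram}
Fix $q\le4n$. With overwhelming probability,
\begin{gather}
\|SP_{>q}S^*\|_\infty+\|\Lambda_{\mu_q}S^*\|_\infty\le C\mu_q,\label{EqG1}\\
\|P_{\le4n}h\|_n\le C\|h\|_\Sigma\quad\text{for all }h\in\HH,\label{EqG2}\\
SP_{>2n}S^*\succeq c\mu_{4n},\label{EqG3}\\
\|\hat u_j\|_\Sigma^2\ge c\hat\lambda_j\quad\text{for all $j\le r$ with }\hat\lambda_j\ge C_1\tau.\label{EqG4}
\end{gather}
The constants, including $C_1$, depend only on $L$.
\end{lemma}

\begin{proof}
Apply \eqref{EqHWfull} with $T=P_{>q}$, $T=\Lambda_{\mu_q}^2$ and $T=\Sigma^{-1}P_{\le4n}$. Since $\sum_k(\lambda_k\wedge\mu_q)^2\le q\mu_q^2+\mu_q\tr_{>q}(\Sigma)\le5n\mu_q^2$, this gives \eqref{EqG1} and \eqref{EqG2}.

Lemma~\ref{LemConc}(iii), applied to the coefficients with $2n<k\le4n$, gives $SP_{>2n}S^*\succeq c\lambda_{4n}$. By \eqref{EqHWfull}, we also have $SP_{>2n}S^*\succeq SP_{>4n}S^*\succeq\tr_{>4n}(\Sigma)/(2n)-C\lambda_{4n}$. A convex combination of the two bounds yields \eqref{EqG3}.

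Finally, $\hat u_j=\hat\lambda_j^{-1/2}S^*\hat v_j$. So \eqref{EqG2} and \eqref{EqG1} with $q=4n$ imply
\[
\hat\lambda_j^{1/2}=\|\hat u_j\|_n\le C\|\hat u_j\|_\Sigma+C\mu_{4n}\hat\lambda_j^{-1/2},
\]
and \eqref{EqG4} follows from $\mu_{4n}\le2\tau$.
\end{proof}

\subsection{Change of norm in both directions}

We first bound the population norm by the empirical norm, following the approach of \cite{TB}.

\begin{lemma}\label{LemUpper}
Fix $\delta\in(0,1)$, $1\le q\le(1-\delta)n$ and $\mu\ge\mu_q$. With overwhelming probability, we have $\hat\lambda_q\ge c(\lambda_q+\mu_q)$ and, for all $h\in\HH$ and $\alpha\in\R^n$,
\begin{gather}
\|h\|_\Sigma^2\le C(\|h\|_n^2+\mu\|h\|^2),\label{EqU1}\\
\|f-S^*\alpha\|_\Sigma^2\le C\big(\|f-S^*\alpha\|_n^2+\mu^2|\alpha|^2+F(\mu)\big),\label{EqU2}\\
\sum_j\theta_j^2\big(1\wedge\mu/\hat\lambda_j\big)^2\le CF(\mu).\label{EqU3}
\end{gather}
The constants depend only on $L$ and $\delta$.
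\end{lemma}

\begin{proof}
By Lemma~\ref{LemConc}(iii), $\|h\|_\Sigma\le C\|h\|_n$ on $U_q$. Thus $\hat\lambda_q\ge c\lambda_q$, and the first claim follows from \eqref{EqG3} and \eqref{EqLevels}. Moreover, for all $h\in\HH$,
\[
\|h\|_\Sigma\le C\big(\|h\|_n+\|P_{>q}h\|_n+\|P_{>q}h\|_\Sigma\big).
\]
Together with \eqref{EqG1}, this gives \eqref{EqU1}. For \eqref{EqU2}, take $h=f-S^*\alpha$. By Lemma~\ref{LemConc}(ii), $\|P_{>q}f\|_n^2\le2\|P_{>q}f\|_\Sigma^2\le2F(\mu)$. Both norms of $P_{>q}S^*\alpha$ are at most $C\mu|\alpha|$, by \eqref{EqG1} and the identity $\Sigma^{1/2}P_{>q}=P_{>q}\Lambda_{\mu_q}$.

For \eqref{EqU3}, let $k_0\le q$ be the number of eigenvalues $\lambda_k>\mu$. The map $S\Sigma^{-1/2}:U_q\to\R^n$ is bounded below by $c$, so its adjoint has a right inverse of norm at most $C$. Hence there is $\alpha_0\in\R^n$ with
\[
P_{\le q}S^*\alpha_0=P_{\le k_0}f,\qquad\mu|\alpha_0|\le C\mu\|\Sigma^{-1/2}P_{\le k_0}f\|\le CF(\mu)^{1/2}.
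\]
The vector $Sf-K\alpha_0=SP_{>k_0}f-SP_{>q}S^*\alpha_0$ has norm at most $CF(\mu)^{1/2}$, by Lemma~\ref{LemConc}(ii) and \eqref{EqG1}. It remains to insert $\theta_j=\langle Sf-K\alpha_0,\hat v_j\rangle+\hat\lambda_j\langle\alpha_0,\hat v_j\rangle$.
\end{proof}

The next lemma goes in the opposite direction and has no remainder term. By \eqref{EqSign}, it applies to $g_w$ for every $w\in[0,1]^n$.

\begin{lemma}\label{LemReverse}
Fix $\delta\in(0,1]$ and let $q=\lceil(1+\delta)n\rceil$. With overwhelming probability, $\hat\lambda_n\ge c\mu_q$ and the following holds. If $\alpha\in\R^n$ and $g=f-S^*\alpha$ satisfy $\langle\alpha,Sg\rangle\ge0$, then
\[
\|g\|_n^2+F(\mu_q)\le C\|g\|_\Sigma^2.
\]
The constants depend only on $L$ and $\delta$.
\end{lemma}

\begin{proof}
\emph{Step 1: $\lambda_q|\alpha|\le C\|g\|_\Sigma$.} We may assume $\lambda_q>0$. Let $Z=n^{-1/2}(\eta_{ki})_{k\le q,i\le n}$ and $x=(\lambda_k^{-1/2}f_k)_{k\le q}$. Since $\lambda_k^{1/2}\langle g,u_k\rangle=\lambda_k(x-Z\alpha)_k$, we have $\|g\|_\Sigma\ge\lambda_q|x-Z\alpha|$. It suffices to show that $|\alpha|\le C|x-Z\alpha|$ for all $\alpha$.

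Let $(Z_1,x_1)$ consist of the first $\lceil(1+\delta/2)n\rceil$ rows of $(Z,x)$, and let $(Z_2,x_2)$ consist of the remaining $\ell\ge\delta n/3$ rows. By Lemma~\ref{LemConc}(iii), $Z_1$ is bounded below by $c$ and $\|Z\|_\infty\le C$. If $\alpha_0$ minimizes $|x_1-Z_1\alpha_0|$, then
\[
c|\alpha-\alpha_0|\le|Z_1(\alpha-\alpha_0)|\le|x_1-Z_1\alpha|.
\]
Given $Z_1$, the coordinates of $Z_2\alpha_0$ are independent, centered and sub-Gaussian, with variance $|\alpha_0|^2/n$. Let $e$ be a deterministic unit vector with $x_2\in\R e$. By the Bernstein and Hoeffding inequalities, with overwhelming probability,
\[
|x_2-Z_2\alpha_0|^2\ge|Z_2\alpha_0|^2-\langle e,Z_2\alpha_0\rangle^2\ge\Big(\frac{\ell}{2n}-\frac{\ell}{4n}\Big)|\alpha_0|^2.
\]
Thus $c|\alpha_0|\le|x_2-Z_2\alpha|+C|\alpha-\alpha_0|\le C|x-Z\alpha|$, which completes Step~1. We also have $K\succeq\lambda_qZ^TZ\succeq c\lambda_q$. With \eqref{EqG3} and \eqref{EqLevels}, this gives $\hat\lambda_n\ge c\mu_q$.

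\emph{Step 2: $h=P_{>2n}f$ satisfies $\|h\|_\Sigma\le C\|g\|_\Sigma$.} Lemma~\ref{LemConc}(ii), applied to the deterministic vector $\Sigma h$, gives $|S\Sigma h|\le2\|\Sigma h\|_\Sigma\le2\lambda_q\|h\|_\Sigma$. Therefore
\[
\|h\|_\Sigma^2=\langle h,g\rangle_\Sigma+\langle S\Sigma h,\alpha\rangle\le\|h\|_\Sigma\big(\|g\|_\Sigma+2\lambda_q|\alpha|\big),
\]
and Step~1 applies.

\emph{Step 3: $\mu_q|\alpha|\le C\|g\|_\Sigma$.} We have $Sg=SP_{\le2n}g+Sh-SP_{>2n}S^*\alpha$. By \eqref{EqG3} and the sign condition,
\[
c\mu_{4n}|\alpha|^2\le\langle\alpha,SP_{>2n}S^*\alpha\rangle\le\langle\alpha,SP_{\le2n}g+Sh\rangle\le C|\alpha|\,\|g\|_\Sigma.
\]
The last inequality uses \eqref{EqG2}, Lemma~\ref{LemConc}(ii) and Step~2. Now combine this with Step~1 and \eqref{EqLevels}.

\emph{Step 4.} Write $Sg=SP_{\le4n}g+SP_{>4n}f-SP_{>4n}S^*\alpha$. Each term has norm at most $C\|g\|_\Sigma$: the first by \eqref{EqG2}, the second by Lemma~\ref{LemConc}(ii) and Step~2, and the third by \eqref{EqG1} and Step~3. Finally,
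\[
F(\mu_q)^{1/2}\le\|\Lambda_{\mu_q}g\|+\|\Lambda_{\mu_q}S^*\alpha\|\le\|g\|_\Sigma+C\mu_q|\alpha|\le C\|g\|_\Sigma.
\]
None of the events used above depends on $\alpha$.
\end{proof}

\subsection{A lower bound for the in-sample bias}

Lemmas~\ref{LemUpper} and \ref{LemReverse} involve the spectrum just below and just above the index $n$. They do not match if the eigenvalues drop in between. The following lemma shows that in this case the discrepancy is absorbed by the in-sample bias.

\begin{lemma}\label{LemEdge}
Fix $\delta\in(0,1/2]$ and let $q=\lfloor(1-\delta)n\rfloor$. There is $\varepsilon_0\in(0,1)$ such that, if $\tau<\varepsilon_0\lambda_q$, then with overwhelming probability
\[
F(\lambda_q)^{1/2}\le C\|f-S^*\alpha\|_n+5\sqrt\delta\,\lambda_q|\alpha|\qquad\text{for all }\alpha\in\R^n.
\]
The constants, including $\varepsilon_0$, depend only on $L$ and $\delta$.
\end{lemma}

What matters is that the coefficient $5\sqrt\delta$ can be made small. We prove Lemma~\ref{LemEdge} in Section~\ref{SecEdge}.

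\section{Proofs}\label{SecProofs}

\subsection{Proof of Proposition \ref{PropCounter}}

Let $\HH=\R^2\oplus\R^p$, $a=\sqrt6\,e_1$, $b=\varepsilon e_1+e_2$ and $f=e_1+\varepsilon e_2/4$. Let $\xi$ be a random sign, $\chi$ a Bernoulli$(1/2)$ variable and $G\sim N(0,I_p)$, all independent, and put
\[
X=\xi\,\big((1-\chi)a+\chi b,\ \chi\sqrt{n/(2p)}\,G\big).
\]
For $g=(x,y)$ we have $\|g\|_\Sigma^2=\langle x,a\rangle^2/2+\langle x,b\rangle^2/2+n|y|^2/(4p)$. So Assumption~\ref{AssSG} holds with an absolute constant. The signs do not affect $\hat\Sigma$, and we set them equal to one. Let $t=n^{-1}\sum_i\chi_i$. We work on the event $|t-1/2|\le n^{-1/2}\le1/10$, which has probability at least $3/4$ by Chebyshev's inequality.

Fix $n$ and let $p\to\infty$. The contribution of $\R^p$ to $K$ tends to $\operatorname{diag}(\chi_i/2)$ in probability. The limit of $K$ leaves invariant the plane spanned by $(1-\chi_i)_i$ and $(\chi_i)_i$, and has eigenvalues at most $1/2$ on its orthogonal complement. After normalizing these two vectors, its restriction to the plane and the vector $Sf$ are
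\[
M=\begin{pmatrix}6(1-t)&\varepsilon\sqrt{6t(1-t)}\\ \varepsilon\sqrt{6t(1-t)}&t(1+\varepsilon^2)+1/2\end{pmatrix},\qquad Sf=\begin{pmatrix}\sqrt{6(1-t)}\\5\varepsilon\sqrt t/4\end{pmatrix}.
\]
For small $\varepsilon$, the eigenvalues of $M$ are distinct and exceed $1/2$. So for $d=1,2$ the vector $\alpha_d$ from \eqref{EqDual} tends to a vector $\alpha=(\alpha^{(1)},\alpha^{(2)})$ in this plane. The $\R^p$ component of $g_d$ contributes at most $n\|f\|^2/(4p)$ to $B_d^2$. Therefore
\[
\lim_{p\to\infty}B_d^2=\frac{\rho_1^2}{2(1-t)}+\frac{\rho_2^2}{2t},\qquad\rho=Sf-M\alpha+(0,\alpha^{(2)}/2)^T.
\]

For $d=2$ we have $M\alpha=Sf$ and $\alpha^{(2)}=\varepsilon\sqrt t/(4t+2)$. The limit equals $\varepsilon^2/(2(8t+4)^2)\ge\varepsilon^2/155$.

For $d=1$, put $\Delta=11/2-7t\ge13/10$. Up to errors $O(\varepsilon^2)$, the leading eigenvalue of $M$ is $6(1-t)$, with eigenvector $(1,\varepsilon\sqrt{6t(1-t)}/\Delta)$. Hence $\rho_1=O(\varepsilon^2)$ and
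\[
\rho_2=\varepsilon\sqrt t\,\Big(\frac54-\frac{6(1-t)-1/2}{\Delta}\Big)+O(\varepsilon^2)=\varepsilon\sqrt t\,\frac{11(1/2-t)}{4\Delta}+O(\varepsilon^2).
\]
The limit is at most $9\varepsilon^2/(4n)+O(\varepsilon^3)$. Since $155\cdot9/4<400$, it suffices to choose $\varepsilon$ small and then $p$ large.\qed

\subsection{Proof of Theorem \ref{ThmHeavy}}

Let $\delta=1/(4D)$ and $q=\lceil(1+\delta)n\rceil\le(1+2\delta)n$. By \eqref{EqHeavy},
\[
\tau\le2\delta\lambda_m+\mu_q\le\tau/2+\mu_q,
\]
so $\tau\le2\mu_q$. Lemma~\ref{LemReverse} and \eqref{EqSign} give the lower bound in \eqref{EqMain} for all $w\in[0,1]^n$, as well as $\hat\lambda_n\ge c\tau$.

By \eqref{EqLevels}, $\mu_m\le(2D+1)\tau$. Hence $\mu_mw_j/\hat\lambda_j\le C(1\wedge\mu_m/\hat\lambda_j)$ for all $j\le r$. Apply Lemma~\ref{LemUpper} with index $m$ and level $\mu_m$. From \eqref{EqU3} we get $\mu_m^2|\alpha_w|^2\le CF(\mu_m)$, and then \eqref{EqU2} yields
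\[
B_w^2\le C\big(\hat B_w^2+F(\mu_m)\big)\le C\big(\hat B_w^2+F(\tau)\big).
\]
This is the upper bound.\qed

\subsection{Proof of Theorem \ref{ThmMain}}\label{SecMainProof}

Apply Lemma~\ref{LemUpper} with index $m$ and level $\mu=\lambda_m+\mu_m$. Since $\hat\lambda_m\ge c\mu$, condition \eqref{EqClass} implies $\mu w_j/\hat\lambda_j\le C(1\wedge\mu/\hat\lambda_j)$. By \eqref{EqU3} and the monotonicity of $F(\nu)/\nu^2$, there is $C_2\ge1$, depending only on $L$, $\gamma$ and $D$, such that
\begin{equation}\label{EqAlpha}
\nu|\alpha_w|\le C_2F(\nu)^{1/2}\qquad\text{for all }0\le\nu\le\lambda_m+\mu_m.
\end{equation}
Now choose $\delta=\min(1-\gamma,(10C_2)^{-2})$ and $q=\lfloor(1-\delta)n\rfloor\ge m$. Let $\varepsilon_0$ be the corresponding constant from Lemma~\ref{LemEdge}, or any smaller positive constant.

\emph{Case 1: $\tau<\varepsilon_0\lambda_q$.} Lemma~\ref{LemEdge} and \eqref{EqAlpha} with $\nu=\lambda_q$ give
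\[
F(\lambda_q)^{1/2}\le C\hat B_w+\tfrac12F(\lambda_q)^{1/2}.
\]
Since $\tau\le\mu_q\le3\lambda_q$, it follows that $F(\tau)\le F(\mu_q)\le C\hat B_w^2$. Next, \eqref{EqU2} with index $q$ and level $\mu_q$, combined with \eqref{EqAlpha} for $\nu=\mu_q$, gives $B_w^2\le C(\hat B_w^2+F(\mu_q))\le C\hat B_w^2$. Conversely, $\hat B_w^2\le CB_w^2$ by Lemma~\ref{LemReverse} and \eqref{EqSign}. Thus
\begin{equation}\label{EqCaseOne}
B_w^2\asymp\hat B_w^2\asymp\hat B_w^2+F(\tau).
\end{equation}

\emph{Case 2: $\tau\ge\varepsilon_0\lambda_q$.} Theorem~\ref{ThmHeavy} applies with $(1-\delta,1/\varepsilon_0)$ in place of $(\gamma,D)$. It gives \eqref{EqMain} for all $w\in[0,1]^n$.\qed

\subsection{Proof of Corollary \ref{CorDom}}

We have $w_j'\le2w_j$ and $1-w_j'\le2(1-w_j)$. Therefore
\begin{equation}\label{EqRound}
V_{w'}\le4V_w,\qquad\hat B_{w'}^2\le4\hat B_w^2.
\end{equation}
If $w$ satisfies \eqref{EqClass}, then so does $w'$, with $2D$ in place of $D$. Part (i) follows by applying \eqref{EqMain} to $w$ and $w'$.

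For (ii), take $\gamma=1/2$ and $D=1$ in Section~\ref{SecMainProof}. In Case~2, \eqref{EqMain} holds for all weights, so $R_{w'}\le CR_w$. Consider Case~1. If at most $n/2$ weights exceed $1/2$, then $w'$ satisfies \eqref{EqClass}. By \eqref{EqCaseOne}, \eqref{EqRound} and Lemma~\ref{LemReverse},
\[
B_{w'}^2\le C\hat B_{w'}^2\le C\hat B_w^2\le CB_w^2,
\]
and again $R_{w'}\le CR_w$. Otherwise $w_j>1/2$ for all $j\le m$. We have $\hat\lambda_m\ge c\lambda_m>c\tau/\varepsilon_0$, where $c$ does not depend on $\varepsilon_0$. Taking $\varepsilon_0\le c/C_1$, we obtain $V_w\ge c\sigma^2$ from \eqref{EqG4}. Hence $R_0=\|f\|_\Sigma^2\le C\sigma^{-2}\|f\|_\Sigma^2R_w$.\qed

\subsection{Proof of Corollary \ref{CorSelect}}

By \eqref{EqU1} and $\hat\lambda_m\ge c\mu_m$, we have $\|\cdot\|_\Sigma\le C\|\cdot\|_n$ on $\hat U_m$. For $h\in\hat U_m$, write $f-h=g_m+h'$ with $h'\in\hat U_m$. Then $\|f-h\|_n^2=\hat B_m^2+\|h'\|_n^2$, and Theorem~\ref{ThmMain} gives
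\[
\|f-h\|_\Sigma^2\le2B_m^2+C\|h'\|_n^2\le C\big(\|f-h\|_n^2+F(\tau)\big).
\]
In particular, $R_d\le C(\hat R_d+F(\tau))$ for $d\le m$.

Conversely, given $d\le m$, let $d_0$ be the number of $j\le d\wedge r$ with $\hat\lambda_j\ge C_1\tau$. By \eqref{EqG4}, $V_d\ge c\sigma^2d_0/n$. By \eqref{EqAlpha} with $\nu=\tau$,
\[
\hat B_{d_0}^2\le\hat B_d^2+C_1^2\tau^2|\alpha_d|^2\le\hat B_d^2+CF(\tau).
\]
Theorem~\ref{ThmMain} now yields $\hat R_{d_0}+F(\tau)\le CR_d$.\qed

\subsection{Proof of Lemma \ref{LemEdge}}\label{SecEdge}

We show that $(K+t)^{-1}Sf$ has a large norm for a suitable small $t$. This rests on a deterministic equivalent for ridge regression of a well-known form (see, e.g., \cite{HMRT,CM}). We need an error that is small relative to $F(\lambda_q)$, with overwhelming probability. We therefore give a proof, in which blocks of observations are left out.

The case $f=0$ is trivial. After rescaling $X$, $f$ and $\alpha$, we may assume that $\lambda_q=1$ and $F(1)=1$. Then $\tau<\varepsilon_0$ and $\mu_q\le3$. Define
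\[
\phi(\kappa)=\frac1n\sum_{k=1}^n\frac{\kappa^2}{\lambda_k+\kappa},\qquad\kappa>0.
\]
This function is convex and increasing, with $\phi(0+)=0$. We have $\lambda_k\ge1$ for $k\le q$, $\lambda_k\le1$ for $k>q$, and $\delta n\le n-q\le2\delta n$. Hence
\[
\frac{\delta\kappa^2}{1+\kappa}\le\phi(\kappa)\le\kappa,\qquad\phi'(\kappa)=\frac1n\sum_{k=1}^n\Big(1-\frac{\lambda_k^2}{(\lambda_k+\kappa)^2}\Big)\le2\delta+2\kappa.
\]
So $t_1=\phi(\delta)$ and $t_2=\phi(2\delta)$ satisfy
\begin{equation}\label{EqT}
\delta^3/2\le t_1\le t_2\le1,\qquad t_2-t_1\le5\delta^2.
\end{equation}

Fix $\kappa\in\{\delta,2\delta\}$ and $t=\phi(\kappa)$. Let $\beta\in(0,\delta/6)$ be a constant to be chosen at the end, and set $\varepsilon_0=\sqrt\beta$. Partition $\{1,\dots,n\}$ into blocks $I$ with $\beta n\le|I|\le3\beta n$, and let $S_I$ consist of the coordinates of $S$ in $I$. The estimates below hold with overwhelming probability. The constants in the probability bounds depend on $\beta$, while those in the estimates, including the $O(\cdot)$ terms, depend only on $L$ and $\delta$.

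\emph{Step 1: the diagonal blocks of the resolvent.} Put
\[
Q=(\hat\Sigma+t)^{-1},\qquad Q_I=(\hat\Sigma-S_I^*S_I+t)^{-1},
\]
and let $M=\Sigma^{1/2}Q\Sigma^{1/2}$ and $M_I=\Sigma^{1/2}Q_I\Sigma^{1/2}$. Since $q\le(1-\delta/2)(n-|I|)$, we can apply \eqref{EqU1} to the observations outside $I$. This gives $\|M_I\|_\infty\le C$, and hence $\tr M_I\le Cn+\tr_{>n}(\Sigma)/t\le Cn$. The operator $M_I-M$ is positive and has rank at most $|I|$, so its trace is $O(\beta n)$. Let
\[
\hat\kappa=t+\frac tn\tr M\in[t,C].
\]
Lemma~\ref{LemConc}(i), applied conditionally on the observations outside $I$, yields
\begin{equation}\label{EqGamma}
\Gamma_I:=t+tS_IQ_IS_I^*=\hat\kappa+O(\sqrt\beta)
\end{equation}
in operator norm. In particular, $\|\Sigma^{1/2}Q_IS_I^*\|_\infty^2\le\|M_I\|_\infty\|S_IQ_IS_I^*\|_\infty\le C$. By the Schur complement formula, the matrices $\Gamma_I^{-1}$ are the diagonal blocks of $(K+t)^{-1}$. Since $\Gamma_I\succeq t$, we get
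\begin{equation}\label{EqTrace}
n^{-1}\tr(K+t)^{-1}=1/\hat\kappa+O(\sqrt\beta).
\end{equation}

\emph{Step 2: an approximate normal equation.} Let $h,f'\in\HH$ be deterministic and put $g=tQf'$. We claim that
\begin{equation}\label{EqNormal}
\hat\kappa\langle h,f'-g\rangle=\langle h,g\rangle_\Sigma+O(\sqrt\beta)\,\|h\|_\Sigma\|\Lambda_1f'\|.
\end{equation}
By homogeneity, let $\|h\|_\Sigma=\|\Lambda_1f'\|=1$. With $a=(K+t)^{-1}Sf'$, we have $g=f'-S^*a$ and $Sg=ta$. Apply Lemma~\ref{LemUpper} to $f'$ at level $\mu=3$. Then \eqref{EqU3} gives $|a|\le C$, and \eqref{EqU2} gives $\|g\|_\Sigma\le C$.

The vector $g_I=tQ_If'$ is independent of $S_I$. Let $a_I$ be the restriction of $a$ to $I$. The resolvent identity shows that
\[
g_I-g=tQ_IS_I^*a_I,\qquad S_Ig_I=\Gamma_Ia_I.
\]
By the first identity and Step~1, $\|g_I-g\|_\Sigma\le C|a_I|$, and so $\|g_I\|_\Sigma\le C$. Lemma~\ref{LemConc}(ii), applied conditionally, now gives
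\[
|S_Ih|+|S_Ig_I|\le C\sqrt\beta,\qquad\langle S_Ih,S_Ig_I\rangle=\frac{|I|}{n}\langle h,g_I\rangle_\Sigma+O(\beta^2).
\]
By the second identity, $|a_I|\le C\sqrt\beta$, and thus $\|g_I-g\|_\Sigma\le C\sqrt\beta$. Using \eqref{EqGamma}, we obtain
\[
\hat\kappa\langle S_Ih,a_I\rangle=\langle S_Ih,S_Ig_I\rangle+O(\beta^{3/2})=\frac{|I|}{n}\langle h,g\rangle_\Sigma+O(\beta^{3/2}).
\]
There are at most $1/\beta$ blocks and $\langle Sh,a\rangle=\langle h,f'-g\rangle$. Summing over $I$ proves \eqref{EqNormal}.

\emph{Step 3: identification of $\hat\kappa$.} Let $p_k=\langle u_k,\hat\Sigma Qu_k\rangle$, with $p_k=0$ for $k>\dim\HH$. Apply \eqref{EqNormal} with $h=f'=u_k$ and take a union bound over $k\le n$. Since $\|u_k\|_\Sigma\|\Lambda_1u_k\|\le1$, we get
\[
p_k=\frac{\lambda_k}{\lambda_k+\hat\kappa}+O(\sqrt\beta),\qquad k\le n.
\]
By Lemma~\ref{LemConc}(ii), $\sum_{k>n}p_k\le\tr(P_{>n}\hat\Sigma)/t\le Cn\tau\le Cn\sqrt\beta$. On the other hand, $\sum_kp_k=n-t\tr(K+t)^{-1}$. Comparing with \eqref{EqTrace} and multiplying by $\hat\kappa/n$, we find $\phi(\hat\kappa)=t+O(\sqrt\beta)$. By convexity, $|\phi(\hat\kappa)-\phi(\kappa)|\ge(t/\kappa)|\hat\kappa-\kappa|$. Hence $\hat\kappa=\kappa+O(\sqrt\beta)$.

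\emph{Step 4: conclusion.} Apply \eqref{EqNormal} with $f'=f$ and $h=\kappa(\Sigma+\kappa)^{-1}f$. Here $\|h\|_\Sigma^2\le F(\kappa)\le1$ and $\Sigma h=\kappa(f-h)$. By \eqref{EqNormal} itself, $|\langle h,f-g\rangle|\le C$, so Step~3 allows us to replace $\hat\kappa$ by $\kappa$. This gives
\[
\langle h,f-g\rangle=\langle f-h,g\rangle+O(\sqrt\beta),
\]
that is, $\langle f,g\rangle=\langle f,h\rangle+O(\sqrt\beta)$. Subtracting both sides from $\|f\|^2$, we arrive at
\[
\langle Sf,(K+t)^{-1}Sf\rangle=\sum_k\frac{\lambda_kf_k^2}{\lambda_k+\kappa}+O(\sqrt\beta).
\]
Take the difference of these identities for $\kappa=\delta$ and $\kappa=2\delta$. By \eqref{EqT} and $(\lambda_k+\delta)(\lambda_k+2\delta)\le4(\lambda_k\vee1)^2$,
\[
5\delta^2|(K+t_1)^{-1}Sf|^2\ge\sum_k\frac{\delta\lambda_kf_k^2}{(\lambda_k+\delta)(\lambda_k+2\delta)}-C\sqrt\beta\ge\frac\delta4-C\sqrt\beta.
\]
Choose $\beta$ so that the right-hand side is at least $\delta/5$. Writing $Sf=(Sf-K\alpha)+K\alpha$, we conclude that, for every $\alpha\in\R^n$,
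\[
\frac{1}{5\sqrt\delta}\le|(K+t_1)^{-1}Sf|\le\frac{\|f-S^*\alpha\|_n}{t_1}+|\alpha|.
\]
Since $t_1\ge\delta^3/2$, this is the claim.\qed

\appendix

\section{Concentration inequalities}

The following known facts are used in Sections~\ref{SecTools} and \ref{SecProofs}.

\begin{lemma}\label{LemConc}
Let Assumptions~\ref{AssSG} and \ref{AssInd} hold and let $I\subseteq\{1,\dots,n\}$. The constants below depend only on $L$, and in \textup{(iii)} also on $\delta$.
\begin{itemize}
\item[(i)] Let $T$ be a deterministic, bounded and positive operator on $\HH$, and let $M=\Sigma^{1/2}T\Sigma^{1/2}$. With probability at least $1-2e^{-|I|}$,
\[
\Big\|S_ITS_I^*-\frac{\tr M}{n}\Big\|_\infty\le\frac Cn\Big(\sqrt{|I|\,\|M\|_\infty\tr M}+|I|\,\|M\|_\infty\Big).
\]
In particular, with probability at least $1-2e^{-n}$,
\begin{equation}\label{EqHWfull}
\frac{\tr M}{2n}-C\|M\|_\infty\preceq STS^*\preceq\frac{2\tr M}{n}+C\|M\|_\infty.
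\end{equation}
\item[(ii)] For deterministic $g,h\in\HH$ and $\beta\in(0,1]$, with probability at least $1-2e^{-c\beta^2|I|}$,
\[
\Big|\langle S_Ig,S_Ih\rangle-\frac{|I|}{n}\langle g,h\rangle_\Sigma\Big|\le\beta\,\frac{|I|}{n}\|g\|_\Sigma\|h\|_\Sigma.
\]
Each of the bounds $\|g\|_n^2\le2\|g\|_\Sigma^2$ and $\tr(P_{>n}\hat\Sigma)\le2\tr_{>n}(\Sigma)$ holds with probability at least $1-2e^{-cn}$.
\item[(iii)] Let $Z$ be an $a\times b$ matrix with independent, centered entries of unit variance and $\psi_2$ norm at most $L$. If $b\le(1-\delta)a$ for some $\delta\in(0,1)$, then with probability at least $1-Ce^{-ca}$,
\[
c\sqrt a\,|x|\le|Zx|\le C\sqrt a\,|x|\qquad\text{for all }x\in\R^b.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For a unit vector $v\in\R^I$, the variables $\zeta_k=\sum_{i\in I}v_i\eta_{ki}$ are independent and centered, with unit variance and $\psi_2$ norm at most $CL$. Moreover,
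\[
n\langle v,S_ITS_I^*v\rangle=\sum_{k,l}\langle u_k,Mu_l\rangle\zeta_k\zeta_l.
\]
The Hanson-Wright inequality \cite{RV} extends to trace class $M$ by truncation, and $\tr(M^2)\le\|M\|_\infty\tr M$. It gives the deviation bound in (i) for this quadratic form with probability at least $1-2e^{-4|I|}$. A union bound over a $1/4$-net of the sphere with at most $9^{|I|}$ points proves (i). For diagonal $M$, this argument appears in \cite{BLLT}.

Part (ii) is Bernstein's inequality \cite[Theorem 2.8.1]{V} for the variables $\langle g,X_i\rangle\langle h,X_i\rangle$ and $\|P_{>n}X_i\|^2$. Their $\psi_1$ norms are at most $C\|g\|_\Sigma\|h\|_\Sigma$ and $C\tr_{>n}(\Sigma)$, respectively.

The upper bound in (iii) is \cite[Theorem 4.4.5]{V}. The lower bound is the estimate for almost square matrices proved in \cite{LPRT} for symmetric entries and in \cite{LR} for centered entries.
\end{proof}

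\end{document}
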